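# Fixed-Distribution Lower Bounds for Inference on One-Sided Differentiable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the target of inference is the largest member of a family of smooth parameters. The stabilized one-step estimator of Luedtke and van der Laan (2016) can give a root-$n$ Wald interval even when the maximizer is not unique. We ask whether any procedure can do more at every fixed distribution, either by being asymptotically linear or by having coverage that converges at some specified rate. For the value of the best rule in a measurable class of binary rules, with a bounded outcome and positive variance, we show that each improvement is possible at the root-$n$ scale if and only if the class has no infinite Littlestone tree. Both are therefore impossible for threshold rules. For VC classes with such a tree, under a margin condition with exponent $\kappa\in(0,1)$, the best rate of normal approximation for a root-$n$ Wald statistic is $n^{-\kappa/(4-2\kappa)}$ up to logarithmic factors. The stabilized one-step estimator attains this rate without knowing $\kappa$. The lower bounds hold along a subsequence of sample sizes at a single distribution with a unique maximizer.

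## 1 Introduction

The classical route to a parametric-rate confidence interval is to show that an estimator behaves like a sample mean. An influence function gives normality, and a Berry–Esseen bound indicates how quickly coverage approaches its nominal level. This route is obstructed for parameters of the form

$$\Psi(P)\equiv\sup_{d\in\mathcal D}\Psi^d(P),\tag{1}$$

such as the value of the best treatment rule or the largest correlation between an outcome and a predictor. When several indices tie, $\Psi$ typically has only one-sided derivatives. Hirano and Porter (2012) showed that regular and locally quantile-unbiased estimators then fail to exist.

Their theorem concerns distributions that move with the sample size, and much remains possible at each fixed distribution. Luedtke and van der Laan (2016) obtained asymptotically exact Wald intervals from a martingale construction. They give no rate for the coverage error, and their linear expansion requires $\Psi$ to be differentiable. Later approaches include modified bootstraps (Fang and Santos, 2019), subagging (Shi et al., 2020), and softmax smoothing (Whitehouse et al., 2026). The last is asymptotically linear even at ties, under a margin condition. When $\mathcal D$ is finite, a preliminary test for ties restores the classical theory at every fixed distribution. One might hope for the same when $\mathcal D$ is infinite but simple.

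In this work, we show that this fails for thresholds on the line, and we identify the classes of binary rules for which it succeeds. Section 2 gives three lower bounds for models in which ties are dense. Section 3 applies them to binary rules and proves a converse. It also shows that, for VC classes subject to these bounds, the stabilized one-step estimator has the best possible exponent of normal approximation under each margin exponent in $(0,1)$.

Our arguments draw on several earlier ideas. Putter and van Zwet (1996) used Baire category to pass from pointwise to locally uniform statements about resampling. Andrews (2012) showed that tests of moment inequalities which are similar on the boundary have poor power. Our extrapolation lemma quantifies that phenomenon, in the spirit of the polynomial method of Lepski et al. (1999). Infinite Littlestone trees were introduced by Bousquet et al. (2021), and Hanneke and Moran (2026) showed that they govern fixed-distribution rates for excess risk. From these two works we borrow the devices of placing a distribution on a branch and of running an online learner on batches. Their lower bounds concern learning a rule, and so do not constrain arbitrary procedures for inference on its value.

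## 2 Lower bounds

### 2.1 One-sided differentiability

We observe $O_1,\dots,O_n$ drawn independently from $P$. Procedures may also use auxiliary randomness. We write $Pg\equiv E_P[g(O)]$.

Let $\mathcal N$ be a set of distributions. We call $P\in\mathcal N$ a *corner* if there are bounded functions $s_1,s_2$ with $Ps_1=Ps_2=0$ such that, for all $(u,v)$ near the origin,

$$P_{u,v}\equiv(1+us_1+vs_2)P\in\mathcal N,\qquad \Psi(P_{u,v})=\Psi(P)+u+|v|.\tag{2}$$

This describes a tie between two means that can be moved separately. We use the following conditions:

- **C1)** $\mathcal N$ is nonempty and complete in total variation, and $\Psi$ is continuous on $\mathcal N$.
- **C2)** The corners are dense in $\mathcal N$.

A property holds for *generic* $P\in\mathcal N$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, it then holds on a dense set.

We repeatedly use one continuity fact. For a statistic $W$ of $n$ observations and an open set $B$, the map $P\mapsto\Pr_P\{(W,\Psi(P))\in B\}$ is lower semicontinuous. This follows from $\|P^n-Q^n\|\le n\|P-Q\|$ and Fatou's lemma.

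The next lemma says that an expectation which is nearly constant on one side of a corner stays nearly constant on the other.

**Lemma 1.** *Let $Ps=0$ and $Ps^2\le1$. For an integer $k\ge1$, let $T\equiv\sqrt k/40$ and $\delta\equiv T/(4k^2)$. Suppose $Q_t\equiv(1+ts/\sqrt n)P$ is a distribution for $|t|\le T$. Let $G(t)\equiv E_{Q_t}[\phi]$, where $\phi\in[0,1]$ is a statistic of $n$ observations. If $|G-\beta|\le\eta$ on $[-T,-\delta]$ and $\eta\ge20^{-k}$, then*

$$|G(\delta)-\beta|\le9\eta,\qquad |G(T)-\beta|\le3\cdot9^k\eta.$$

*Proof.* We have $G(t)=E_P[\phi\prod_i\{1+ts(O_i)/\sqrt n\}]$. The $j$th elementary symmetric polynomial of the $s(O_i)$ has second moment at most $\binom nj$. Hence the coefficient of $t^j$ is at most $(j!)^{-1/2}\le(e/j)^{j/2}$ in absolute value. On $[-T,T]$, the terms of degree above $k$ contribute at most $\sum_{j>k}20^{-j}\le\eta$.

The truncation of $G-\beta$ at degree $k$ is therefore bounded by $2\eta$ on $[-T,-\delta]$. Map this interval affinely onto $[-1,1]$. The images of $\delta$ and $T$ are at most $1+2/k^2$ and $13/3$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ bounded by one on $[-1,1]$ is bounded by $\cosh(k\operatorname{arcosh}x)$ at $x\ge1$. At our two points this is at most $\cosh2<4$ and $9^k$. Adding back the truncation error gives the result. ∎

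### 2.2 First main result: accuracy of confidence intervals

Let $\epsilon_n\in(0,1)$ satisfy $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$, and let $w_n>0$. All constants implicit in $O(\cdot)$ and $O_P(\cdot)$ may depend on $P$.

**Theorem 2 (Arbitrary intervals).** *Assume C1 and C2. Let $I_n$ be a random interval with endpoints $L_n\le U_n\le\infty$, and let $\beta\in(0,1)$. If $nw_n^2=o(\log(1/\epsilon_n))$, then for generic $P\in\mathcal N$ at least one of the following fails:*

$$[\Psi(P)-L_n]_+=O_P(w_n),\qquad \Pr_P\{\Psi(P)\in I_n\}=\beta+O(\epsilon_n).\tag{3}$$

Any sequence tending to zero is eventually dominated by an admissible $\epsilon_n$. Taking $w_n=n^{-1/2}$ thus shows that no root-$n$ interval or lower confidence bound has a rate of convergence for its coverage throughout $\mathcal N$, however slow that rate may be.

*Proof.* For a positive integer $A$, let $F_A$ consist of the $P\in\mathcal N$ such that, for all $n\ge A$,

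$$\begin{gathered}\Pr_P\{L_n<\Psi(P)<U_n\}\le\beta+A\epsilon_n,\qquad \Pr_P\{L_n\le\Psi(P)\le U_n\}\ge\beta-A\epsilon_n,\\ \Pr_P\{L_n<\Psi(P)-Aw_n\}\le\beta/2.\end{gathered}$$

These sets are closed, and every $P$ satisfying (3) belongs to one of them. It suffices to show that each has empty interior.

Otherwise the interior of some $F_A$ contains a corner $P$. For small $u$, $P_{u,0}$ is also a corner and has the same null sets as $P$. The variables $L_n,U_n$, $n\ge1$, have only countably many atoms in total. After replacing $P$ by a suitable $P_{u,0}$, we may therefore assume that $\Psi(P)$ is not one of these atoms.

Let $c\equiv\{P(s_1+s_2)^2\}^{-1/2}$, and use Lemma 1 with

$$s=c(s_1+s_2),\qquad k=\lceil0.4\log(1/\epsilon_n)\rceil,\qquad\eta=A\epsilon_n.\tag{4}$$

Then $20^{-k}\le\eta$, $9^k\eta\to0$, and $T=o(\sqrt n)$. For large $n$ and all $|t|\le T$, we have $Q_t\in F_A$ and

$$\Psi(Q_t)=\Psi(P)+2ct_+/\sqrt n.\tag{5}$$

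Take $\phi=1\{\Psi(P)\in I_n\}$. For $t\le0$, $G(t)$ is the coverage under $Q_t$, so $|G(t)-\beta|\le\eta$. Lemma 1 gives $G(T)\to\beta$. But $2cT/\sqrt n>Aw_n$ for large $n$, so (5) and the last inequality defining $F_A$ give $G(T)\le\beta/2$, a contradiction. ∎

More can be said for Wald intervals. A *Wald statistic* consists of an estimator $\psi_n$ and a standard error $S_n>0$. With $\Phi$ the standard normal distribution function, its worst one-sided coverage error is

$$\Delta_n(P)\equiv\sup_z\left|\Pr_P\left\{\frac{\psi_n-\Psi(P)}{S_n}\le z\right\}-\Phi(z)\right|.$$

**Theorem 3 (Wald intervals).** *Assume C1 and C2, and suppose $\sqrt n\,w_n\epsilon_n\log^{3/2}(1/\epsilon_n)\to0$. For any Wald statistic and generic $P\in\mathcal N$, at least one of $S_n=O_P(w_n)$ and $\Delta_n(P)=O(\epsilon_n)$ fails.*

In particular, a standard error of order $n^{-a}$ and an error $\Delta_n$ of order $n^{-b}$, $b>0$, can hold throughout $\mathcal N$ only if $a+b\le1/2$.

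*Proof.* We first prove a finite-sample inequality. In the setting of Lemma 1, suppose that $20^{-k}\le\eta\le1/20$ and that

- $\Psi(Q_t)=\psi$ for $t\in[-T,-\delta]$, and $\Psi(Q_\delta)=\psi+h$ with $h>0$;
- $\Delta_n\le\eta$ at each of these distributions;
- $\Pr_{Q_\delta}(S_n>w)\le1/4$.

We claim that

$$\min\{1,h/w\}\le600\eta.\tag{6}$$

Take $\phi=\Phi\{(\psi_n-\psi)/S_n\}$. Integration by parts gives $|G-1/2|\le\eta$ on $[-T,-\delta]$, and so $G(\delta)\le1/2+9\eta$. Under $Q_\delta$, the variable $Z\equiv(\psi_n-\psi-h)/S_n$ has $E\Phi(Z)\ge1/2-\eta$. Hence

$$E[\Phi(Z+h/S_n)-\Phi(Z)]\le10\eta.$$

The integrand is nonnegative. On the event $\{|Z|\le1,\ S_n\le w\}$, which has probability at least $0.33$, it is at least $\Phi'(2)\min\{1,h/w\}$. This proves (6).

Now let $F_A$ be the set of $P\in\mathcal N$ with

$$\Delta_n(P)\le A\epsilon_n\quad\text{and}\quad\Pr_P(S_n>Aw_n)\le1/4\quad\text{for all }n\ge A.\tag{7}$$

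This set is closed by the continuity fact and the continuity of $\Phi$. If its interior contained a corner, then (4), (5) and (6) would give

$$\min\{1,\,2c\delta/(A\sqrt n\,w_n)\}\le600A\epsilon_n$$

for all large $n$. Since $\delta$ has order $\log^{-3/2}(1/\epsilon_n)$, this contradicts the hypothesis. Thus each $F_A$ is nowhere dense. ∎

### 2.3 Second main result: failure of asymptotic linearity

We call $\psi_n$ *linear at $P$* if there are nonrandom functions $g_n$, possibly depending on $P$, with $Pg_n=0$, $\sup_nPg_n^2<\infty$, and

$$\sqrt n\,[\psi_n-\Psi(P)]=\frac1{\sqrt n}\sum_{i=1}^ng_n(O_i)+o_P(1).\tag{8}$$

Ordinary asymptotic linearity is the case in which $g_n$ does not depend on $n$. We do not assume regularity.

**Theorem 4 (The cost of linearity at ties).** *Assume C1, and suppose that $\psi_n$ is linear at a dense set of corners. Then for generic $P\in\mathcal N$ and every $A<\infty$,*

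$$\limsup_{n\to\infty}\Pr_P\{\sqrt n\,[\psi_n-\Psi(P)]<-A\}=1.$$

*Consequently, under C1 and C2, no estimator is linear at every $P\in\mathcal N$.*

*Proof.* For a positive integer $A$, let $H_A$ be the set of $P\in\mathcal N$ at which the displayed probability exceeds $1-1/A$ for some $n\ge A$. This set is open, and it suffices to show that it is dense.

Fix a corner $P$ at which (8) holds, and fix $t>0$. Let $Q_n\equiv P_{0,\pm t/\sqrt n}$, with the sign chosen so that $Q_ng_n\le0$. The likelihood ratio of $Q_n^n$ to $P^n$ has second moment at most $\exp(t^2Ps_2^2)$. The remainder in (8) therefore also vanishes in probability under $Q_n$.

Under $Q_n$, the normalized sum $W_n$ in (8) has nonpositive mean. For large $n$ its variance is at most $V\equiv2\sup_mPg_m^2$, which does not depend on $t$. By (2) and Chebyshev's inequality,

$$\sqrt n\,[\psi_n-\Psi(Q_n)]=W_n-t+o_{Q_n}(1),\qquad\Pr_{Q_n}(W_n\ge t/2)\le4V/t^2.$$

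Choose $t>2(A+1)$ with $4V/t^2<1/A$. Then $Q_n\in H_A$ for all large $n$, and $Q_n\to P$. ∎

### 2.4 Discussion of the conditions

Condition C2 often holds when $\mathcal D$ is rich enough for a tie to be created on an event of arbitrarily small probability. Smoothness does not prevent this.

For example, let $X$ be uniform on $[0,1]$, let the treatment $A$ be an independent fair sign, and let the outcome $R\in\{-1,1\}$ satisfy $E[R\mid A,X]=A\sum_ia_i\varphi_i(X)$. Here the $\varphi_i$ are smooth probability densities with disjoint supports. We restrict $|a_i|\le r_i$, where $r_i>0$ decreases fast enough that the regression function is infinitely differentiable and bounded by $1/2$. This model is compact, and its optimal treatment value is $\sum_i|a_i|$. Every point with $0<|a_1|<r_1$ and some $a_i=0$ is a corner, and these points are dense. Thus an expansion like that of Whitehouse et al. (2026) cannot be obtained, by any estimator, from smoothness and a known treatment mechanism alone.

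## 3 Best binary rule example

### 3.1 Problem formulation

Let $O=(X,Y)$, with $X$ in a Polish space $\mathcal X$ and $Y\in[-1,1]$. Let $\mathcal D$ be a nonempty class of rules $d:\mathcal X\to\{-1,1\}$. We assume that $\mathcal D$ is *measurable*, meaning that $\mathcal D=\{d(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel function $d$. In (1), take

$$\Psi^d(P)\equiv E_P[Yd(X)].$$

For a label $Y\in\{-1,1\}$, this is twice the accuracy of $d$, minus one. For $Y=AR$ in a balanced trial, it is the gain of $d$ over random assignment. The model $\mathcal M$ consists of all $P$ with $\sigma^2(P)\equiv E_PY^2-\Psi(P)^2>0$.

Write $\overline{\mathcal D}_P$ for the closure of $\mathcal D$ under the distance $P(d\ne d')$, identifying rules that agree almost surely. Write $\mathcal D_P^\star$ for the set of maximizers in this closure.

An *infinite Littlestone tree* assigns a point $x_b\in\mathcal X$ to each finite string $b$ of signs, including the empty string, with the following property. For every $b=(b_1,\dots,b_k)$, some $d\in\mathcal D$ satisfies $d(x_{b_1\cdots b_{i-1}})=b_i$ for all $i\le k$. Bisection gives such a tree for thresholds on an interval, and hence for half-spaces. Finite classes, thresholds on the positive integers, and rules that equal $1$ at no more than a fixed number of points have none.

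### 3.2 When classical inference is possible

**Theorem 5 (Characterization).** *The following are equivalent.*

1. *$\mathcal D$ has no infinite Littlestone tree.*
2. *Some estimator is asymptotically linear at every $P\in\mathcal M$.*
3. *For some $\beta\in(0,1)$ and some $\epsilon_n\to0$, some interval satisfies (3) with $w_n=n^{-1/2}$ at every $P\in\mathcal M$.*
4. *Some Wald statistic has $S_n=O_P(n^{-1/2})$ and $\Delta_n(P)=O(n^{-1/2})$ at every $P\in\mathcal M$.*

Thus either the Berry–Esseen rate is attainable or no rate is. In contrast to the bounds of Hirano and Porter (2012), the failures here:

1. occur at one distribution that does not change with $n$;
2. apply to procedures that make no claim of local uniformity;
3. occur at a distribution whose maximizer is unique.

The general proof uses a discrete covariate, but the phenomenon does not depend on this. For threshold rules, Lemma A.2 shows that the failures are generic among all distributions with a binary label and a covariate density.

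The bounds also apply to maximal correlation over infinitely many predictors. Let $d_1,d_2,\dots$ be the rational threshold rules, and multiply a binary $Y$ and all the $d_k(X)$ by one independent fair sign. The resulting variables have mean zero and variance one, and the correlation of the outcome with predictor $k$ is $\Psi^{d_k}(P)$. On the model of Lemma A.1, the supremum of the absolute correlations equals $\Psi(P)$.

### 3.3 Optimality of the stabilized one-step estimator

Let $\mathcal D$ be a VC class and let $P_j$ be the empirical distribution of the first $j$ observations. Let $d_j$ be a measurable choice of maximizer of $\Psi^d(P_j)$, and let $\hat\sigma_j^2\equiv\max\{P_jY^2-\Psi(P_j)^2,\,1/j\}$. With $\ell_n=\lceil\sqrt n\rceil$ and sums over $\ell_n\le j<n$, the Wald statistic of Luedtke and van der Laan (2016) is

$$\psi_n=\frac{\sum_j\hat\sigma_j^{-1}Y_{j+1}d_j(X_{j+1})}{\sum_j\hat\sigma_j^{-1}},\qquad S_n=\frac{\sqrt{n-\ell_n}}{\sum_j\hat\sigma_j^{-1}}.\tag{9}$$

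For $\kappa\in(0,1)$, consider the following version of the margin condition of Tsybakov (2004). It permits exact ties.

- **MC)** For some $C<\infty$ and all $d\in\mathcal D$, $\ \inf_{d^\star\in\mathcal D_P^\star}P(d\ne d^\star)\le C[\Psi(P)-\Psi^d(P)]^\kappa$.

**Theorem 6 (Optimal rate of normal approximation).** *Let $\kappa\in(0,1)$ and $\rho\equiv\kappa/(4-2\kappa)$.*

*(a) Suppose $\mathcal D$ has an infinite Littlestone tree. For every Wald statistic there is a $P\in\mathcal M$, satisfying MC and having a unique maximizer, at which at least one of the following fails:*

$$S_n=O_P(n^{-1/2}),\qquad\Delta_n(P)=O(n^{-\rho}/\log^3n).$$

*(b) Suppose $\mathcal D$ is a VC class. At every $P\in\mathcal M$, the statistic (9) has $S_n=O_P(n^{-1/2})$ and $\Delta_n(P)\to0$. If $P$ satisfies MC, then $\Delta_n(P)=O(n^{-\rho}\log n)$.*

Both parts apply to thresholds and half-spaces. For these classes, no bias correction or alternative root-$n$ standard error improves the exponent attained by (9) over all distributions satisfying MC. Without MC, the convergence in (b) cannot be given any rate.

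For VC classes, Theorems 2 and 3 also describe how far an interval must be widened to obtain a rate. The VC bound and McDiarmid's inequality give $\Pr_P\{|\Psi(P_n)-\Psi(P)|>r_n\}\le\epsilon_n$ for $r_n=C\sqrt{\log(e/\epsilon_n)/n}$. Report the lower bound $\Psi(P_n)-r_n$ with probability $\beta$, and $\Psi(P_n)+2r_n$ otherwise. Its coverage is within $\epsilon_n$ of $\beta$, so the order in Theorem 2 is sharp.

Similarly, add independent $N(0,w_n^2)$ noise to $\Psi(P_n)$ and take $S_n=w_n$. Then

$$\Delta_n(P)\le E|\Psi(P_n)-\Psi(P)|/w_n=O\{1/(\sqrt n\,w_n)\},$$

so Theorem 3 is sharp up to its logarithmic factor. These two constructions serve only to establish sharpness.

*Sketch of proofs of Theorems 5 and 6.* Given a tree, any distribution on a finite branch can be turned into a corner by placing a little mass, with a fair label, at the next node. This gives C2. Under MC, that mass must shrink with $n$, and its largest permissible size determines $\rho$. When there is no tree, we construct a learner that recovers one nonrandom maximizer exactly, except with probability smaller than any power of the sample size. A single sample split then suffices. Complete proofs are in the appendix.

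## 4 Discussion

We have shown that restricting attention to fixed distributions does not remove the cost of one-sided differentiability when ties are dense. The nonlinearity of the stabilized one-step estimator at ties, and the lack of a rate for its coverage, might appear to be shortcomings of the martingale construction. For binary rules with an infinite Littlestone tree, neither can be eliminated throughout the model by any root-$n$ procedure.

Our lower bounds concern infinitely many sample sizes, rather than all large sample sizes, and genericity is meant in the sense of category. Logarithmic gaps remain in Theorems 3 and 6. We have also not characterized real-valued families $\{\Psi^d\}$, for which C1 and C2 give only a sufficient condition for failure.

## Appendix

## A Lower bounds for the binary rule example

Throughout, $\Psi$ is Lipschitz in total variation because $|Yd(X)|\le1$.

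**Lemma A.1.** *If $\mathcal D$ has an infinite Littlestone tree, then some $\mathcal N\subset\mathcal M$ satisfies C1 and C2, and generic $P\in\mathcal N$ has a unique maximizer.*

*Proof.* Take $Y\in\{-1,1\}$ and write $\mu_P(x)\equiv E_P[Y1\{X=x\}]$. The points along a branch are distinct, since both labels remain available at each node.

Let $\mathcal Q$ consist of the distributions for which there is a string $b$ of length $k\ge1$ such that $X$ has support $\{x_{b_1\cdots b_{i-1}}:i\le k\}$ and

$$0<b_iE[Y\mid X=x_{b_1\cdots b_{i-1}}]<1/2,\qquad i\le k.$$

Let $\mathcal N$ be the closure of $\mathcal Q$. The tree property gives

$$\Psi(P)=\sum_x|\mu_P(x)|\le1/2\tag{A.1}$$

on $\mathcal Q$, and continuity extends this to $\mathcal N$. Thus $\mathcal N\subset\mathcal M$ and C1 holds.

Given $Q\in\mathcal Q$ with string $b$, and $\pi\in(0,1)$, let $P=(1-\pi)Q+\pi R$, where $R$ puts mass $1/2$ on each of $(x_b,\pm1)$. Define

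$$s_1(x,y)=\frac{b_1y\,1\{x=x_\emptyset\}}{2P(X=x_\emptyset,Y=y)},\qquad s_2(x,y)=\frac{y\,1\{x=x_b\}}\pi.\tag{A.2}$$

Passing from $P$ to $P_{u,v}$ increases $|\mu(x_\emptyset)|$ by $u$ and sets $\mu(x_b)=v$. For small $(u,v)$ with $v\ne0$, we have $P_{u,v}\in\mathcal Q$ with string $(b,\operatorname{sgn}v)$. The case $v=0$ lies in the closure. By (A.1), $P$ is a corner, and letting $\pi\to0$ gives C2.

Finally, for each tree point $x$ and integer $a\ge1$, the set $\{P\in\mathcal N:P(X=x)\ge1/a,\ \mu_P(x)=0\}$ is closed and misses the dense set $\mathcal Q$. Hence generic $P$ has $\mu_P(X)\ne0$ almost surely. By (A.1), every maximizing sequence then converges to $\operatorname{sgn}\mu_P$. ∎

**Lemma A.2.** *For $t\in[0,1]$, let $d_t(x)=1$ if $x\le t$ and $-1$ otherwise. Let $\mathcal N$ contain all distributions on $[0,1]\times\{-1,1\}$ under which $X$ has a Lebesgue density. Then C1 and C2 hold, and generic $P\in\mathcal N$ has a unique optimal threshold.*

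*Proof.* C1 is immediate. Fix $P$ and a maximizer $t_0$ of the continuous function $t\mapsto\Psi^{d_t}(P)$. Divide a short interval $J\ni t_0$ into consecutive thirds $J_1,J_2,J_3$. Let $P'$ be $P$ conditioned on $X\notin J$. Under $R$, let $X$ be uniform on $J$, with $E[Y\mid X]$ equal to $1/2$, $0$ and $-1/2$ on the three thirds.

The function $\Psi^{d_t}(P')$ is constant on $J$, where it is within $o(1)$ of its maximum as $|J|\to0$. The function $\Psi^{d_t}(R)$ vanishes off $J$, rises linearly on $J_1$, equals $1/3$ on $J_2$, and falls linearly on $J_3$. So, for fixed $\pi\in(0,1)$ and short enough $J$, the optimal thresholds under $(1-\pi)P'+\pi R$ form the closure of $J_2$.

Shift the regression function by constants on $J_1$ and $J_2$, so that $E[Y1\{X\in J_1\}]$ changes by $u$ and $E[Y1\{X\in J_2\}]$ by $v$. For small $(u,v)$, the optimum is attained at an endpoint of $J_2$, and its value changes by $u+|v|$. The mixture is thus a corner, which gives C2.

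For each $a$, the distributions whose optimal thresholds have diameter below $1/a$ form an open set. The construction shows that this set is dense, which gives the last claim. ∎

**Proof of Theorem 6(a).** Let $\mathcal Q_\kappa$ consist of those $Q\in\mathcal Q$ with

$$\sum_{x\in B}|\mu_Q(x)|>\tfrac14Q(X\in B)^{1/\kappa}\tag{A.3}$$

for every nonempty subset $B$ of the support of $X$. It contains the distribution with $X=x_\emptyset$ and $EY=1/3$. Let $\mathcal N_\kappa$ be its closure.

The weak form of (A.3) holds for every $P\in\mathcal N_\kappa$ and every $B$. With $d^\star=\operatorname{sgn}\mu_P$, (A.1) then gives

$$\Psi(P)-\Psi^d(P)\ge\tfrac12P(d\ne d^\star)^{1/\kappa}.$$

Hence $\mathcal D_P^\star=\{d^\star\}$ and MC holds.

Let $w_n=n^{-1/2}$ and $\epsilon_n=n^{-\rho}/\log^3n$. If the conclusion were false, the closed sets $F_A$ of (7), formed within $\mathcal N_\kappa$, would cover $\mathcal N_\kappa$. By Baire's theorem, some $Q\in\mathcal Q_\kappa$ would lie in the interior of some $F_A$.

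Take $k$ and $\eta$ as in (4), so that $T\asymp\log^{1/2}n$ and $\delta\asymp\log^{-3/2}n$. Extend $Q$ as in Lemma A.1, now with

$$\pi=(\delta^2/n)^{\kappa/(2-\kappa)},\qquad\text{so that}\qquad\pi^{1/\kappa}=\delta\sqrt{\pi/n}.$$

In (A.2), $Ps_1^2=O(1)$ and $Ps_2^2=1/\pi$, so the constant in (4) satisfies $c/\sqrt\pi\to1$.

Consider the resulting path $Q_t$, $|t|\le T$. It converges to $Q$ uniformly in $t$. Its regression function at $x_b$ is $O(T/\sqrt{n\pi})$, which tends to zero because $\kappa<1$. For $|t|\ge\delta$ and large $n$,

$$|\mu_{Q_t}(x_b)|=c|t|/\sqrt n>\pi^{1/\kappa}/4,$$

so (A.3) holds for $B=\{x_b\}$. For the finitely many other sets $B$, it holds for large $n$ because it is strict at $Q$. Thus $Q_t\in\mathcal Q_\kappa\cap F_A$ whenever $\delta\le|t|\le T$, and (5) holds by (A.1).

Inequality (6), with $h=2c\delta/\sqrt n$ and $w=A/\sqrt n$, now gives $\delta\sqrt\pi=O(\epsilon_n)$. However,

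$$\delta\sqrt\pi=\delta^{2/(2-\kappa)}n^{-\rho}\asymp n^{-\rho}(\log n)^{-3/(2-\kappa)},$$

which is of larger order than $\epsilon_n$. This is a contradiction. ∎

## B Proof of the characterization

We use two published results.

- **Bousquet et al. (2021, Section 3).** If a measurable class $\mathcal D$ has no infinite Littlestone tree, there is a universally measurable online learner $\mathcal A$, mapping finite labeled sequences to rules, with the following property. It makes finitely many mistakes on any infinite labeled sequence whose finite initial segments are each consistent with some member of $\mathcal D$. We let it return the constant rule $1$ on inconsistent input.
- **Talagrand (1987).** If a class of measurable sets is not Glivenko–Cantelli for a probability measure, then there is a set $B$ of positive measure such that, for every $k$, the shattered $k$-tuples have full outer measure in $B^k$.

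We say that a sequence of events holds *with overwhelming probability* if its failure probability decays faster than every power of the sample size, with constants that may depend on $P$.

**Lemma B.1.** *Suppose $\mathcal D$ has no infinite Littlestone tree, and fix $P$.*

1. *$\mathcal D_P^\star$ is nonempty.*
2. *For every $\eta>0$, $\sup_d|\Psi^d(P_q)-\Psi^d(P)|\le\eta$ with overwhelming probability.*
3. *A rule $e\in\overline{\mathcal D}_P$ almost surely agrees with some member of $\mathcal D$ on $X_1,\dots,X_q$. A rule $e\notin\overline{\mathcal D}_P$ agrees with none, with overwhelming probability.*
4. *For each $e\in\overline{\mathcal D}_P$ there is a finite sign string $y$ such that $F_y\equiv\mathcal A\big((X_i,y_i)_{i\le|y|}\big)$ is at distance zero from $e$ with positive probability.*

*Proof.* (1) Suppose a sequence in $\mathcal D$ had no pointwise convergent subsequence. Then every subsequence would take both signs infinitely often at some point. Splitting repeatedly at such points would build an infinite tree. A maximizing sequence therefore has a pointwise convergent subsequence, whose limit lies in $\mathcal D_P^\star$ by dominated convergence.

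(2) For a measurable class, the set of shattered tuples is universally measurable. If $\mathcal D$ were not Glivenko–Cantelli, independent draws from Talagrand's set $B$ would almost surely have every initial segment shattered. Placing the $k$th draw at every node of depth $k-1$ would give an infinite tree. Thus $\mathcal D$ is Glivenko–Cantelli. Symmetrization and contraction show that the supremum in (2) has mean tending to zero, and McDiarmid's inequality gives the claim.

(3) In the first case, the failure probability is at most $q\inf_dP(d\ne e)=0$. In the second, $\sup_dE[e(X)d(X)]<1$, and we apply (2) to the law of $(X,e(X))$.

(4) Label $X_1,X_2,\dots$ by $e$, and run $\mathcal A$, passing it only the examples on which it errs. By (3), these examples almost surely form a consistent sequence, so there are finitely many. Some fixed finite index set $I$ and string $y$ therefore give the mistakes and their labels with positive probability. On that event, $\mathcal A$ applied to $(X_i)_{i\in I}$ with labels $y$ agrees with $e$ at every later $X_i$. The later points are independent of this rule, so almost surely on that event it is at distance zero from $e$. This rule has the same law as $F_y$. ∎

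An optimal rule that depended on the sample would give a random influence function. The next lemma removes this dependence.

**Lemma B.2.** *Suppose $\mathcal D$ has no infinite Littlestone tree. There is a learner $\hat d_m$, based on $m$ observations, with the following property. For every $P$ there is a nonrandom $d_P\in\mathcal D_P^\star$ such that $P(\hat d_m\ne d_P)=0$ with overwhelming probability.*

*Proof.* **Construction.** Let $q=\lfloor\sqrt m/2\rfloor$ and form $q+3$ disjoint batches of size $q$. Call the last one the test batch. Among the rules in $\mathcal D$ that maximize the empirical value on batch $q+2$, let $\hat v$ be the smallest empirical value on the test batch.

Enumerate the pairs $(y,a)$, where $y$ is a finite sign string and $a$ is a positive integer. For each of the first $q$ pairs that has $|y|\le q$, do the following.

1. Use batches $1,\dots,q$ to form independent copies $f_1,\dots,f_q$ of $F_y$.
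2. Group these copies by their values on batch $q+1$. Each group of size at least $q(1/a-q^{-1/4})$ supplies a *candidate*, its pointwise majority vote.
3. *Accept* a candidate if, on the test batch, it agrees with some member of $\mathcal D$ and has empirical value at least $\hat v-q^{-1/4}$.

Fix a countable algebra $\{B_i\}$ generating the Borel sets of $\mathcal X$. To compare rules $f$ and $f'$, find the first $i\le q$ at which the test-batch mean of $(f-f')1_{B_i}$ exceeds $q^{-1/4}$ in absolute value. Say that $f$ precedes $f'$ if that mean is positive. Take the first pair with an accepted candidate, and return the accepted candidate of that pair which precedes all its others. If this is undefined, return the constant rule $1$.

**Recovery of the candidates.** Fix $(y,a)$. Let $\nu$ be the law of $F_y$ on the Polish space of rules with distance $P(f\ne f')$, and define the finite nonrandom set

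$$\mathcal S_{y,a}\equiv\{e:\nu(\{e\})\ge1/a\}.$$

We claim that, with overwhelming probability, the candidates are exactly the members of $\mathcal S_{y,a}$.

Choose $0<\eta<1/(8a)$ so that no atom of $\nu$ has mass in $[1/a-3\eta,1/a)$. Let $\mathcal H$ be the finite set of atoms with mass at least $\eta$, and let $\nu'$ be $\nu$ restricted to the complement of $\mathcal H$. Every point has an open neighborhood of $\nu'$-mass below $\eta$. Cover a compact set whose complement has mass below $\eta$ by such neighborhoods. A Lebesgue number for this cover gives $r>0$ such that every Borel set of diameter at most $r$ has $\nu'$-mass below $\eta$. Decrease $r$ until distinct members of $\mathcal H$ are more than $r$ apart.

The following hold with overwhelming probability:

- Any two copies in the same group are within distance $r/2$. The failure probability is at most $q^2(1-r/2)^q$.
- For each $i$, at most $2\eta q$ copies outside $\mathcal H$ lie within distance $r/2$ of $f_i$. This follows from Hoeffding's inequality given $f_i$ and a union bound.
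- Each $e\in\mathcal H$ occurs with frequency within $q^{-1/4}$ of $\nu(\{e\})$.

Copies at distance zero almost surely share a group. Each group therefore consists of all the copies of at most one member of $\mathcal H$, together with at most $2\eta q$ others. For large $q$, the choice of $\eta$ ensures that a group supplies a candidate exactly when it contains a member of $\mathcal S_{y,a}$. That member holds a strict majority in the group. This proves the claim.

**Selection.** Hoeffding's inequality, applied to any one empirical maximizer from batch $q+2$, gives $\hat v\le\Psi(P)+q^{-1/4}/2$ with overwhelming probability. For each fixed $\eta>0$, Lemma B.1(2) gives $\hat v\ge\Psi(P)-\eta$ with overwhelming probability. Combine these with Lemma B.1(3) and Hoeffding's inequality. With overwhelming probability, a fixed rule is accepted if it belongs to $\mathcal D_P^\star$ and is rejected otherwise.

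The sequence $(P[e1_{B_i}])_{i\ge1}$ determines $e$, so the lexicographic order of these sequences is a total order on rules. For two fixed distinct rules, Hoeffding's inequality shows that our comparison recovers this order with overwhelming probability. The test batch is independent of the candidates, so their values on null sets do not matter.

By Lemma B.1(1) and (4), there is a first pair $(y,a)$ for which $\mathcal S_{y,a}\cap\mathcal D_P^\star$ is nonempty. Let $d_P$ be the lexicographically largest member of this intersection. Only finitely many pairs and rules are involved up to this point. A union bound completes the proof. ∎

**Proof of Theorem 5.** Suppose (1) holds. Apply Lemma B.2 to the first $\lceil\sqrt n\rceil$ observations. Let $\psi_n$ and $S_n$ be the sample mean and usual standard error of $Y\hat d(X)$ on the remaining observations, replacing a zero standard error by one.

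With overwhelming probability, these coincide with the sample mean and standard error of $Yd_P(X)$. That variable is bounded, with mean $\Psi(P)$ and variance $\sigma^2(P)>0$. Hence (2) holds with influence function $yd_P(x)-\Psi(P)$. Student's statistic for $N$ i.i.d. variables with positive variance and a finite third moment is within $O(N^{-1/2})$ of normal in Kolmogorov distance (Bentkus and Götze, 1996). Hence (4) holds. Clearly (4) implies (3).

If (1) fails, Lemma A.1 and Theorem 4 rule out (2). Lemma A.1 and Theorem 2, applied with $\max\{\epsilon_n,1/n\}$, rule out (3) and therefore (4). ∎

## C Accuracy of the stabilized one-step estimator

**Proof of Theorem 6(b).** Fix $P\in\mathcal M$, and let $C$ denote constants depending on $P$ and $\mathcal D$. Write $\sigma=\sigma(P)$, $N=n-\ell_n$, and $\lambda_j=(\log n)/j$. Define

$$R_j\equiv\Psi(P)-\Psi^{d_j}(P),\qquad\xi_{j+1}\equiv Y_{j+1}d_j(X_{j+1})-\Psi^{d_j}(P),$$

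and let $\sigma_j^2$ be the variance of $\xi_{j+1}$ given the past. By (9),

$$\frac{\psi_n-\Psi(P)}{S_n}=\frac1{\sqrt N}\sum_j\frac{\xi_{j+1}}{\hat\sigma_j}-\frac1{\sqrt N}\sum_j\frac{R_j}{\hat\sigma_j}.\tag{C.1}$$

**Concentration.** For a VC class of sets and $\ell_n\le j<n$, the relative deviation inequalities (Boucheron et al., 2005, Section 5.1) give

$$|(P_j-P)(B)|\le C\{\sqrt{P(B)\lambda_j}+\lambda_j\}$$

simultaneously over the class, with probability at least $1-n^{-3}$. Apply this to the intersections of $\{d>d'\}$ or $\{d=\pm1\}$ with $\{Y>u\}$ or $\{Y<-u\}$, and integrate over $u\in[0,1]$. Together with Hoeffding's inequality for $Y^2$, this gives an event $E_j$ on which, for all $d,d'\in\mathcal D$,

$$\begin{gathered}|(P_j-P)[Y(d-d')]|\le C\{\sqrt{P(d\ne d')\lambda_j}+\lambda_j\},\\ |(P_j-P)[Yd]|+|(P_j-P)Y^2|\le C\sqrt{\lambda_j}.\end{gathered}\tag{C.2}$$

The event $E_j$ depends on the first $j$ observations, and $\bigcap_jE_j$ has probability $1-O(1/n)$. On $E_j$, each of $R_j$, $|\sigma_j^2-\sigma^2|$ and $|\hat\sigma_j^2-\sigma^2|$ is at most $C\sqrt{\lambda_j}$. In particular, $\sigma_j$ and $\hat\sigma_j$ exceed $\sigma/2$ for large $n$, and $S_n=O_P(n^{-1/2})$.

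**The martingale term.** Let $\zeta_{j+1}=\xi_{j+1}/\sigma_j$ on $E_j$, and let it be an independent fair sign otherwise. These are uniformly bounded martingale differences with conditional variance one. For such variables, $N^{-1/2}\sum_j\zeta_{j+1}$ is within $O(N^{-1/2}\log N)$ of normal in Kolmogorov distance (Bolthausen, 1982, Theorem 2).

On $\bigcap_jE_j$, this sum differs from the first term of (C.1) by the martingale

$$N^{-1/2}\sum_j1_{E_j}(\hat\sigma_j^{-1}-\sigma_j^{-1})\xi_{j+1}.$$

Its increments are bounded by $C\sqrt{\lambda_j/N}$. By Azuma's inequality, it is $O(n^{-1/2}\log^{3/2}n)$ with probability $1-O(1/n)$.

**The bias term under MC.** We have $P_j[Y(d_j-d')]\ge0$ for every $d'\in\mathcal D$. In (C.2), let $d'$ approach members of $\mathcal D_P^\star$ that nearly attain the infimum in MC for $d_j$. On $E_j$ this gives

$$R_j\le C\Big\{\sqrt{R_j^\kappa\lambda_j}+\lambda_j\Big\},\qquad\text{and hence}\qquad R_j\le C\lambda_j^{1/(2-\kappa)}.$$

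Summing over $j$ shows that the second term of (C.1) is $O(n^{-\rho}\log n)$ on $\bigcap_jE_j$. Since $\rho<1/2$ and $\Phi$ is Lipschitz, $\Delta_n(P)=O(n^{-\rho}\log n)$.

**The bias term without MC.** For a VC class, $\overline{\mathcal D}_P$ is compact and $R_j\to0$ in probability. The distance from $d_j$ to $\mathcal D_P^\star$ therefore tends to zero in probability. Whenever this distance is below $r$, empirical maximization gives

$$\sqrt j\,R_j\le\sup_{P(d\ne d')\le r}\sqrt j\,|(P_j-P)[Y(d-d')]|.$$

Asymptotic equicontinuity of the Donsker class $\{Yd\}$ yields $\sqrt j\,R_j\to0$ in probability. The VC maximal inequality bounds this sequence in $L^2$, so $ER_j=o(j^{-1/2})$. We pass to convergence in mean because convergence in probability alone does not control such averages (Bibaut et al., 2020). It follows that $N^{-1/2}\sum_jER_j\to0$. The second term of (C.1) thus vanishes in probability, and $\Delta_n(P)\to0$. ∎
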